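# Domain decomposition for entropic unbalanced optimal transport: general measures, sharp rates, and step sizes independent of the number of cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medina, Nguyen and Schmitzer introduced domain decomposition for entropic unbalanced optimal transport. They proved convergence on finite spaces, without a rate, and their safe parallel step size is $1/N$ for $N$ cells. We prove convergence of their algorithms for arbitrary finite measures and measurable costs bounded from below. For a Kullback–Leibler penalty of weight $\lambda$ and regularization $\varepsilon$, we obtain explicit global linear rates that depend only on $\kappa=\lambda/\varepsilon$ and $N$. For $\kappa\ge1$ the resulting iteration counts are sharp up to constants for the sequential algorithm and the safe step. On a fixed partition and for large $\kappa$, the parallel algorithm converges linearly with a step size of order $1/(\kappa\log\kappa)$, whatever the number of cells. This is optimal up to the logarithm. Finally, we give a parallel variant without step size that converges with factor $\lambda/(\lambda+\varepsilon)$.

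## 1 Introduction

### 1.1 Motivation

**Entropic unbalanced optimal transport.** Given finite measures $\mu$ on $X$ and $\nu$ on $Y$, a cost $c$ and $\varepsilon>0$, we consider
$$\min_{\pi\ge0}\ \langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)+D_1(\mathrm P_X\pi\mid\mu)+D_2(\mathrm P_Y\pi\mid\nu).\tag{1.1}$$
The divergences $D_1,D_2$, generated by convex functions $\varphi_1,\varphi_2$, replace the marginal constraints of balanced transport [9]. The usual choice is $D_2=\lambda\,\mathrm{KL}$, and we write $\kappa=\lambda/\varepsilon$. With KL penalties the Sinkhorn algorithm converges linearly [5]; see [7, 14] for faster dual methods. These solvers act on the whole problem at once.

**Domain decomposition.** An alternative is to cut $X$ into cells and optimize the plan on one cell at a time. The idea is due to Benamou [1]. For balanced entropic transport, Bonafini and Schmitzer [2] proved linear convergence, with a rate that degenerates exponentially as $\varepsilon\to0$.

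Medina, Nguyen and Schmitzer [11] extended the method to (1.1), where the cells interact through $D_2$. They proved convergence of a sequential and a damped parallel algorithm [11, Propositions 3.9 and 3.11–3.13]. To our knowledge these remain the best results for the method. They leave three questions open.

1. Does the method converge on infinite spaces? The proof in [11] uses continuity of the cell solution map, which fails there [11, Remark 3.8].
2. How fast does it converge?
3. Must the step size shrink with the number $N$ of cells? The four convergent rules in [11] are justified by comparison with the step $1/N$.

**Block minimization.** Both algorithms are block minimization methods. Rates are known when the objective is strongly convex and the coupling term has a Lipschitz gradient [8, 13, 15]. These results do not give uniform bounds for (1.1), since $\mathrm{KL}$ has unbounded curvature at small densities and vanishing curvature at large ones. As in the theory of relative smoothness [10], we compare the marginal penalty with the entropy instead.

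### 1.2 Outline

We answer the three questions, the last one for a fixed partition. Section 2 fixes the setting. Cell problems are solved exactly throughout.

**Convergence for general measures.** Sections 3.1–3.3 prove convergence in relative entropy and total variation on arbitrary finite measure spaces. This covers all penalties admitted in [11], the sequential algorithm, and the four convergent parallel rules (`safe`, `swift`, `line`, `opt`). The cost may take the value $+\infty$, $\varphi_1$ need not be differentiable, and the partition may change in every iteration.

**Rates and parallelization.** Let $\Delta_k$ be the suboptimality after $k$ iterations and $M$ the mass of the optimal plan. For $D_2=\lambda\,\mathrm{KL}$ we prove the following bounds, where $c_0>0$ is an absolute constant.

| Algorithm | Partitions | Bound on $\Delta_k$ | Theorem |
|---|---|---|---|
| sequential | any | $\big(1-\frac1{3+3\kappa\min\{\kappa,N\}}\big)^k\Delta_0$ | 3.4 |
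| parallel, rules of [11] | any | $\big(1-\frac2{N(\kappa+6)}\big)^k\Delta_0$ | 3.6 |
| parallel, step $\theta$ with $\theta\log\frac e\theta\le\frac{c_0}{1+\kappa}$ | fixed | $3N^2\big(1-\frac\theta{\kappa+7}\big)^{k-1}\Delta_0$ | 3.9 |
| parallel, target splitting (new) | fixed | $\frac{\varepsilon M\log N}{(1+1/\kappa)^k-1}$ | 3.10 |

**Worst-case examples.** Section 4 gives matching lower bounds for the sequential algorithm and for constant steps. It also shows that steps above $2/(1+\kappa)$ are unstable for large $N$, and that differentiability of $\varphi_2$ is necessary.

## 2 Background

### 2.1 Setting and notation

- $(X,\mu)$ and $(Y,\nu)$ are finite, non-zero measure spaces. The cost $c:X\times Y\to\mathbb R\cup\{\infty\}$ is measurable and bounded from below. We set $0\cdot(\pm\infty)=0$.
- We identify a plan with its density $p\ge0$ in $L^1(\mu\otimes\nu)$. Its marginal densities are $\mathrm P_Xp=\int p\,d\nu$ and $\mathrm P_Yp=\int p\,d\mu$.
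- Let $f$ be continuous and convex on $[0,\infty)$ and differentiable on $(0,\infty)$, with right derivative $f'(0)\in[-\infty,\infty)$. Put
$$B_f(a|b)=f(a)-f(b)-f'(b)(a-b),$$
$$\Gamma^f_\tau(a,b)=(1-\tau)f(a)+\tau f(b)-f((1-\tau)a+\tau b).$$
Then $\Gamma_\tau^f(a,b)/\tau\to B_f(b|a)$ as $\tau\downarrow0$.
- Let $h(r)=r\log r-r+1$, $\mathrm{kl}=B_h$, $\Gamma_\tau=\Gamma_\tau^h$ and $\mathrm{KL}(p|q)=\int\mathrm{kl}(p|q)\,d(\mu\otimes\nu)$. With $n=(1-\tau)a+\tau b$ one has $\Gamma_\tau(a,b)=(1-\tau)\mathrm{kl}(a|n)+\tau\,\mathrm{kl}(b|n)$. Both $\mathrm{kl}$ and $\Gamma_\tau$ are jointly convex and 1-homogeneous, hence subadditive under sums and integrals. We call this the *log-sum inequality*.

We use the elementary bounds
$$\frac{(a-b)^2}{2\max\{a,b\}}\le\mathrm{kl}(a|b)\le\min\Big\{\frac{(a-b)^2}b,\ (a-b)\log\frac ab\Big\},\tag{2.1}$$
$$\mathrm{kl}(a|b)\ge ua-b(e^u-1)\qquad(u\in\mathbb R).\tag{2.2}$$
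By (2.1) and Cauchy–Schwarz,
$$\|p-q\|_1^2\le2(\|p\|_1+\|q\|_1)\,\mathrm{KL}(p|q).\tag{2.3}$$

### 2.2 Entropic unbalanced optimal transport

Write $\varphi=\varphi_2$. The score in (1.1) is
$$E(p)=F(p)+\int\varphi(\mathrm P_Yp)\,d\nu,\qquad F(p)=\int[cp+\varepsilon h(p)]\,d(\mu\otimes\nu)+\int\varphi_1(\mathrm P_Xp)\,d\mu.$$
Let $\Delta(p)=E(p)-\inf E$. The following is assumed throughout.

**Assumption 2.1.** The function $\varphi_1:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous. The function $\varphi:[0,\infty)\to[0,\infty)$ is convex, continuous, and $C^1$ on $(0,\infty)$. The initial plan $p^0$ has finite score.

Define the *pressure* $\Psi(r)=r\varphi'(r)-\varphi(r)$. It is non-decreasing, with $d\Psi(r)=r\,d\varphi'(r)$. It is continuous on $[0,\infty)$, since $\varphi(r)-\varphi(0)\le r\varphi'(r)\le r\varphi'(1)$ for $r\le1$. Each convergence result uses one of two further conditions:

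- **(Q)** $\varphi_1(0)<\infty$.
- **(L)** $\Psi$ is $\lambda$-Lipschitz for some $\lambda>0$. We then put $\kappa=\lambda/\varepsilon$.

All penalties of [11, Assumption 3.3] satisfy Assumption 2.1 and (Q). For smooth $\varphi$, (L) means $r\varphi''(r)\le\lambda$, with equality for the KL penalty $\varphi=\lambda h$. Condition (L) does not restrict $\varphi_1$, so the first marginal may be a hard constraint. It implies $\varphi\le C(1+h)$, so by Jensen's inequality $E(p)$ is finite whenever $F(p)$ is.

### 2.3 Sequential and parallel domain decomposition

Let $(X_J)_{J\in\mathcal J}$ be a measurable partition of $X$ into $N$ cells. For a plan $p$, let $p_J$ be its restriction to $X_J\times Y$, and put $s_J=\mathrm P_Yp_J$ and $s=\sum_Js_J$. Accents and superscripts carry over from $p$ to $s$. Restricting the integrals in $F$ to the cells gives $F(p)=\sum_JF_J(p_J)$.

The *cell solution* $\tilde p_J$ minimizes $E$ over $p_J$, with the other cells fixed. We write
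$$\tilde p=\sum_J\tilde p_J,\qquad V(p)=\sum_J\big[E(p)-E(p-p_J+\tilde p_J)\big].$$
The *total decrement* $V$ satisfies $0\le V(p)\le N\Delta(p)$.

The two iterations $p\mapsto p'$ of [11, Algorithms 3 and 4] are as follows.

- **Sequential.** Visit the cells in some order and replace each restriction by the cell solution for the current plan.
- **Parallel.** Compute all $\tilde p_J$ from $p$, choose weights $\theta_J\in[0,1]$, and set $p'=\sum_J[(1-\theta_J)p_J+\theta_J\tilde p_J]$.

The rule `safe` takes $\theta_J=1/N$. Then $p'$ is the average of the plans $p-p_J+\tilde p_J$, so convexity gives
$$E(p')\le E(p)-V(p)/N.\tag{2.4}$$
The rules `swift`, `line` and `opt` minimize $E(p')$ over sets of weights that contain the safe choice [11, Proposition 3.13]. They therefore satisfy (2.4) too.

Iteration $k$ maps $p^k$ to $p^{k+1}$, using a partition with $N_k$ cells. In [11] two partitions alternate. Unless stated otherwise, we allow any sequence.

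## 3 Convergence of domain decomposition

### 3.1 Properties of the cell subproblem

The first lemma is a form of the three-point inequality of Chen and Teboulle [4]. It requires no dual optimizers.

**Lemma 3.1.** Let $0\le\sigma\in L^1(\nu)$. Suppose that $E_J(q)=F_J(q)+\int\varphi(\sigma+\mathrm P_Yq)\,d\nu$ is finite for some plan $q$ on $X_J\times Y$. Then $E_J$ has a unique minimizer $\tilde q$. With $t=\sigma+\mathrm P_Y\tilde q$, every $q$ with $E_J(q)<\infty$ satisfies
$$E_J(q)-E_J(\tilde q)\ge\varepsilon\,\mathrm{KL}(q|\tilde q)+\int B_\varphi(\sigma+\mathrm P_Yq\,|\,t)\,d\nu,\tag{3.1}$$
$$F_J(\tilde q)-F_J(q)\le\int\varphi'(t)\,\mathrm P_Y(q-\tilde q)\,d\nu-\varepsilon\,\mathrm{KL}(q|\tilde q),\tag{3.2}$$
and all integrands are integrable.

*Proof.* Since $cq+\varepsilon h(q)\ge\frac\varepsilon2h(q)-C$, the sublevel sets of $E_J$ are bounded in $L^1$ and uniformly integrable. They are convex, and closed by Fatou's lemma, so they are weakly compact. This gives a minimizer, which is unique by strict convexity of $h$.

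Comparing $\tilde q$ with $(1-\tau)\tilde q+\tau q$ yields
$$0\le\tau\big(E_J(q)-E_J(\tilde q)\big)-\varepsilon\int\Gamma_\tau(\tilde q,q)\,d(\mu\otimes\nu)-\int\Gamma_\tau^\varphi(t,\sigma+\mathrm P_Yq)\,d\nu.$$
Divide by $\tau$ and use Fatou's lemma to obtain (3.1). In particular the $B_\varphi$ term is integrable, and expanding it gives (3.2). ∎

The case $X_J=X$, $\sigma=0$ shows that $E$ has a unique minimizer $p^\dagger$, that mass is bounded on sublevel sets of $E$, and that
$$\varepsilon\,\mathrm{KL}(p|p^\dagger)\le\Delta(p).$$
By (2.3), every bound on $\Delta$ below therefore controls the error in relative entropy and in total variation.

**Lemma 3.2 (Truncation).** Assume (Q). For every $\delta>0$, one has $\Delta(p^\dagger1_{X\times G})\le\delta$ whenever $\nu(Y\setminus G)$ is small enough.

*Proof.* It suffices to show $E(q_n)\to E(p^\dagger)$ for $q_n=p^\dagger1_{X\times G_n}$ with $\sum_n\nu(Y\setminus G_n)<\infty$. In this case $q_n$ and its marginals converge almost everywhere, from below, to $p^\dagger$ and its marginals. Each $f\in\{h,\varphi_1,\varphi\}$ is continuous on $[0,r]$ and bounded there by $f(0)+f(r)$, provided $f(r)<\infty$. Also $|c|p^\dagger$ is integrable. Dominated convergence applies. ∎

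The next lemma measures the entropy needed to move mass between cells.

**Lemma 3.3.** Let $a_J,b_J\ge0$ have sums $a>0$ and $b$. Put $d^\pm=\sum_J(b_J-a_J)_\pm$ and $m=\min\{d^+,d^-\}$. Then, for $\tau\in(0,1)$,
$$\sum_J\Gamma_\tau(a_J,b_J)\ge2\tau(1-\tau)\frac{m^2}a,\qquad\sum_J\mathrm{kl}(b_J|a_J)\ge\frac{2m^2}a.$$

*Proof.* Let $f(\tau)=\sum_Jh((1-\tau)a_J+\tau b_J)$ and $D=|b-a|$. By Cauchy–Schwarz and $m\le a$,
$$f''(\tau)\ge\frac{(2m+D)^2}{a+D}\ge4m\,\frac{m+D}{a+D}\ge\frac{4m^2}a.$$
This gives the first inequality. Dividing by $\tau$ and letting $\tau\downarrow0$ gives the second. ∎

### 3.2 Convergence of the sequential algorithm

**Theorem 3.4.** Let $(p^k)$ be generated by the sequential algorithm, with arbitrary finite partitions and arbitrary orders of the cells.

1. Under (Q), $\Delta(p^k)\to0$.
2. Under (L),
$$\Delta(p^{k+1})\le\Big(1-\frac1{3+3\kappa\min\{\kappa,N_k\}}\Big)\Delta(p^k).$$

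*Proof.* Write $p=p^k$, $p'=p^{k+1}$, $N=N_k$, and number the cells in the order of their visits. The $Y$-marginal after $j$ visits is
$$t_j=\sum_{i\le j}s_i'+\sum_{i>j}s_i.$$
Let $t_+$ and $t_-$ be the pointwise maximum and minimum of $t_1,\dots,t_N$. Put $\alpha=t_+-t_-$ and $\beta=\Psi(t_+)-\Psi(t_-)$. Summing (3.1) over the cells gives
$$E(p)-E(p')\ge\varepsilon\,\mathrm{KL}(p|p')+\int\sum_jB_\varphi(t_{j-1}|t_j)\,d\nu.\tag{3.3}$$

Let $q$ be a plan of finite score whose restrictions have finite objective in the $N$ cell problems. Denote its cell marginals by $b_j$ and their sum by $b$. By (3.2) and the log-sum inequality,
$$E(p')-E(q)\le\int\Big[Q-\varepsilon\sum_j\mathrm{kl}(b_j|s_j')\Big]d\nu,\tag{3.4}$$
where $Q=\varphi(s')-\varphi(b)+\sum_j\varphi'(t_j)(b_j-s_j')$.

Since $t_j\ge\max\{s_1'+\dots+s_j',\,t_-\}$ and $s'=t_N\ge t_-$, monotonicity of $\varphi'$ gives
$$\sum_j\varphi'(t_j)s_j'\ge\int_0^{s'}\varphi'(\max\{r,t_-\})\,dr=\varphi(s')+\Psi(t_-).$$
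By convexity, $\sum_j\varphi'(t_j)b_j-\varphi(b)\le\varphi'(t_+)b-\varphi(b)\le\Psi(t_+)$. Where $b=0$, the left side equals $\Psi(0)$. Hence
$$Q\le\beta,\qquad\text{and}\qquad Q\le0\ \text{ where }b=0.\tag{3.5}$$

*Part 1.* Fix $\delta>0$, and let $G=\{s+s'+s^\dagger\le L\}$ and $q=p^\dagger1_{X\times G}$. The masses of the iterates are bounded. By Markov's inequality and Lemma 3.2 we can thus choose $L$, independently of $k$, so that $\Delta(q)\le\delta$.

The cell objectives of $q$ are finite. Indeed, the argument $t_j-s_j'+b_j$ of $\varphi$ is at most $L$ on $G$, and lies in $[0,t_j]$ elsewhere. So (3.4) and (3.5) give
$$\Delta(p')\le\delta+\int_G\beta\,d\nu.$$
The left side of (3.3) tends to zero as $k\to\infty$. By (2.3), $\int\alpha\,d\nu\le\|p-p'\|_1\to0$. On $G$ we have $t_+\le L$, and $\Psi$ is uniformly continuous on $[0,L]$. Therefore $\int_G\beta\,d\nu\to0$, and $\limsup_k\Delta(p^k)\le\delta$.

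*Part 2.* Under (L) we may take $q=p^\dagger$. Where $t_+=0$ we have $Q\le0$, so let $t_+>0$. We claim that
$$Q-\varepsilon\sum_j\mathrm{kl}(b_j|s_j')\le\frac{\beta^2}{2\varepsilon t_+}+\frac{2\alpha\beta}{t_+}.\tag{3.6}$$
If $t_-<t_+/2$, this follows from $Q\le\beta$. Otherwise $g:=\varphi'(t_+)-\varphi'(t_-)\le2\beta/t_+$. Use the notation of Lemma 3.3 with $a_j=s_j'$. For one of the choices $t\in\{t_+,t_-\}$,
$$\sum_j\varphi'(t_j)(b_j-s_j')\le\varphi'(t_+)d^+-\varphi'(t_-)d^-=gm+\varphi'(t)(b-s').$$
Thus $Q\le gm+B_\varphi(s'|t)\le gm+g\alpha$. Lemma 3.3 and the bound $gm-2\varepsilon m^2/s'\le s'g^2/(8\varepsilon)$ now prove (3.6).

It remains to compare (3.6) with (3.3). Let $i\le j$ be indices at which the two extreme values $t_\pm$ are attained. The sums $\sum_{i<l\le j}s_l\le t_i$ and $\sum_{i<l\le j}s_l'\le t_j$ differ by $\alpha$. So the log-sum inequality and (2.1) give
$$\varepsilon\sum_l\mathrm{kl}(s_l|s_l')\ge U:=\frac{\varepsilon\alpha^2}{2t_+}.$$
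For $u,v\le t_+$, integrating over the interval between $u$ and $v$ and using (L), we find
$$B_\varphi(u|v)=\int\frac{|u-r|}r\,d\Psi(r)\ge\frac1{\lambda t_+}\int|\Psi(u)-\Psi(r)|\,d\Psi(r)=\frac{(\Psi(u)-\Psi(v))^2}{2\lambda t_+}.$$
With $W:=\beta^2/(2\varepsilon t_+)$, Cauchy–Schwarz yields $\sum_lB_\varphi(t_{l-1}|t_l)\ge W/(\kappa N)$. Condition (L) also gives $W\le\kappa^2U$. The right side of (3.6) is therefore
$$W+4\sqrt{UW}\le2U+3W\le\big(2+3\kappa\min\{\kappa,N\}\big)\Big(U+\frac W{\kappa N}\Big).$$
Integration gives $\Delta(p')\le(2+3\kappa\min\{\kappa,N\})(\Delta(p)-\Delta(p'))$, which is the assertion. ∎

### 3.3 Convergence of the parallel algorithm

We show that the total decrement controls the suboptimality, uniformly in the partition. Testing each block with a short step towards the minimizer is standard in coordinate descent [13]. The work here lies in bounding the remainder without bounds on the densities.

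**Proposition 3.5.**

1. Assume (Q). For every $\delta>0$ there is $\tau>0$ such that $V(p)\ge\tau(\Delta(p)-2\delta)$ for all partitions and all $p$ with $E(p)\le E(p^0)$.
2. Assume (L). Then $V(p)\ge\frac2{\kappa+6}\Delta(p)$ for all partitions and all $p$ of finite score.

*Proof.* Let $q$ have finite score and cell marginals $b_J$ with sum $b$. Put $d_J=b_J-s_J$. Testing cell $J$ with $(1-\tau)p_J+\tau q_J$ and summing gives
$$V(p)\ge\tau\big(E(p)-E(q)\big)+\int\Big[\varepsilon\sum_J\Gamma_\tau(s_J,b_J)-R\Big]d\nu,\tag{3.7}$$
where
$$R=\sum_J[\varphi(s+\tau d_J)-\varphi(s)]-\tau[\varphi(b)-\varphi(s)].$$
If $s=0$, then $R\le0$ by convexity. Let $s>0$, and use the notation of Lemma 3.3 with $a_J=s_J$.

The linear terms cancel, so $R=\sum_JB_\varphi(s+\tau d_J|s)-\tau B_\varphi(b|s)$. By Taylor's formula, $R=\int_{(0,\infty)}\chi\,d\varphi'$, where for $\xi>0$
$$\begin{aligned}\chi(s\pm\xi)&=\sum_J(\pm\tau d_J-\xi)_+-\tau(\pm(b-s)-\xi)_+\\&\le(\tau d^\pm-\xi)_+-\tau(d^\pm-d^\mp-\xi)_+.\end{aligned}$$
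This is non-positive if $\xi\ge\tau d^\pm$. Otherwise it is bounded by both $\tau d^\pm-\xi$ and $\tau d^\mp-(1-\tau)\xi$, hence by $\tau m-(1-\tau)\xi$. Since $m\le d^-\le s$, the kernel $\chi$ can be positive only on $I=[(1-\tau)s,\,s/(1-\tau)]$. Consequently
$$R\le\frac1{(1-\tau)s}\int_I\big(\tau m-(1-\tau)|r-s|\big)_+\,d\Psi(r).\tag{3.8}$$

*Part 1.* Let $G=\{s\le L\}$ and $q=p^\dagger1_{X\times G}$. As before, choose $L$ independently of $p$ so that $\Delta(q)\le\delta$. Outside $G$ we have $m=0$, so $R\le0$. On $G$,
$$R\le\frac\tau{1-\tau}\Big[\Psi\Big(\frac s{1-\tau}\Big)-\Psi\big((1-\tau)s\big)\Big].$$
By uniform continuity of $\Psi$ on $[0,2L]$, this is at most $\tau\delta/\nu(Y)$ for small $\tau$. Now apply (3.7).

*Part 2.* Take $q=p^\dagger$ and $\tau=2/(\kappa+6)$. Then $\kappa\tau=2(1-3\tau)\le2(1-\tau)^3$. By (3.8), (L) and Lemma 3.3,
$$R\le\frac{\lambda\tau^2m^2}{(1-\tau)^2s}\le2\varepsilon\tau(1-\tau)\frac{m^2}s\le\varepsilon\sum_J\Gamma_\tau(s_J,b_J).$$
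So the integral in (3.7) is non-negative. ∎

In the next theorem a quantitative decrement condition replaces the continuity hypothesis of [11, Proposition 3.11].

**Theorem 3.6.** Suppose that the weights of the parallel algorithm satisfy $E(p^{k+1})\le E(p^k)-\gamma_kV(p^k)$ with $\gamma_k\ge0$.

1. Under (Q), if $\sum_k\gamma_k=\infty$, then $\Delta(p^k)\to0$.
2. Under (L), $\Delta(p^{k+1})\le\big(1-\frac{2\gamma_k}{\kappa+6}\big)\Delta(p^k)$.

This applies to `safe`, `swift`, `line` and `opt`, with $\gamma_k=1/N_k$.

*Proof.* The sequence $\Delta(p^k)$ is non-increasing and $\sum_k\gamma_kV(p^k)\le\Delta(p^0)$. If its limit were positive, Proposition 3.5(1) would bound $V(p^k)$ away from zero, contradicting $\sum_k\gamma_k=\infty$. Part 2 follows from Proposition 3.5(2), and the last statement from (2.4). ∎

**Remark 3.7.** Under (L), the bound $\Delta\le\frac{\kappa+6}2V$ is a computable stopping criterion. Also, updating one uniformly random cell lowers the score by $V/N$ on average. Hence $N$ independent random updates multiply the expected suboptimality by at most $e^{-2/(\kappa+6)}$.

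### 3.4 A step size independent of the number of cells

In this section $\varphi=\lambda h$, the partition is fixed, and all weights equal a constant $\theta\in(0,1]$. Dividing $E$ by $\varepsilon$, we assume $\varepsilon=1$ and $\lambda=\kappa$.

No step size independent of $N$ can guarantee that the score decreases (Example 4.2), because many cells may send mass to the same underfilled part of $Y$. We show that a moderate overshoot is paid for by a drop in $V$, and a large one by the relative entropy between successive cell solutions. In this argument $V$ plays a role similar to that of the duality gap in entropic fictitious play [12].

Put $\ell=\log(e/\theta)$, $K=e^7$, $\rho=256K\ell$ and $\eta=1/(4\rho)$, and assume
$$384K(1+\kappa)\theta\rho\le1.\tag{3.9}$$
This is the condition $(1+\kappa)\theta\log(e/\theta)\le c_0$, with a very small absolute constant that we have not optimized.

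The main estimate concerns non-negative numbers $s_J,\tilde s_J,\hat s_J$ with sums $s,\tilde s,\hat s$. They will be the marginals of the current plan, its cell solutions, and the next cell solutions. Put
$$s_J'=(1-\theta)s_J+\theta\tilde s_J,\quad z=s'-s,\quad t_J=s-s_J+\tilde s_J,\quad\hat t_J=s'-s_J'+\hat s_J,$$
where $s'=\sum_Js_J'$, and define
$$\begin{aligned}v&=\mathrm{kl}(s|\tilde s)+\kappa\sum_J\mathrm{kl}(s|t_J),\\A&=\kappa\Big[h(s')-h(s)-\theta\sum_J\big(h(t_J)-h(s)\big)\Big],\\T_J&=\kappa\big[\mathrm{kl}(s'|t_J)-\mathrm{kl}(s|t_J)-\mathrm{kl}(\hat t_J|t_J)\big]-\tfrac12\mathrm{kl}(\hat s_J|\tilde s_J).\end{aligned}$$
We set $T_J=0$ if $t_J=0$, and $T=\sum_JT_J$.

**Lemma 3.8.** Assume (3.9) and $v<\infty$. Then
$$A+\eta T\le\begin{cases}\theta v/2&\text{if }\theta\tilde s\le8s,\\ \min\big\{Nv,\ \tfrac\eta4\,\mathrm{kl}(\tilde s\,|\,s/\theta)\big\}&\text{if }\theta\tilde s>8s.\end{cases}$$

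*Proof.* The case $s=\tilde s=0$ is trivial. Otherwise let $r=\tilde s/s\in[0,\infty]$. If $s>0$, then all $t_J$ are positive and
$$A=\kappa\,\mathrm{kl}(s'|s)-\kappa\theta\sum_J\mathrm{kl}(t_J|s).\tag{3.10}$$
By the choice of $K$,
$$t\ge Ks\quad\Longrightarrow\quad\mathrm{kl}(t|s)\ge6t\ \text{ and }\ \mathrm{kl}(s|t)\ge t/2.\tag{3.11}$$

Let $t_J>0$. Apply (2.2) to $\mathrm{kl}(\hat t_J|t_J)$ with $u$, and to $\mathrm{kl}(\hat s_J|\tilde s_J)$ with $-2\kappa u$. The variable $\hat s_J$ cancels, and we obtain
$$T_J\le\kappa\Phi_J(u)+\kappa us_J'-\tfrac12\tilde s_J(1-e^{-2\kappa u}),\tag{3.12}$$
where $\Phi_J(u)=\mathrm{kl}(s'|t_J)-\mathrm{kl}(s|t_J)-us'+t_J(e^u-1)$.

*Case 1: $r\le\rho$.* Choose $u=\log(s'/s)$ for all cells. Then $\Phi_J(u)=\theta(r-1)\mathrm{kl}(s|t_J)$, so $\kappa\sum_J\Phi_J(u)\le\theta\rho v$.

Moreover $|u|\le2\theta|r-1|$, so $|2\kappa u|\le1$. Use $e^{-x}\le1-x+x^2$ for $|x|\le1$. The other terms of (3.12) then sum to at most
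$$\kappa u(s'-\tilde s)+2\kappa^2u^2\tilde s\le-\kappa|u|\,|r-1|\,s\,(1-\theta-4\kappa\theta\rho)\le0.$$
Thus $\eta T\le\theta v/4$. By (3.10) and (2.1),
$$A\le\kappa\theta^2(r-1)^2s\le2\kappa\theta^2\rho\,\mathrm{kl}(s|\tilde s)\le\theta v/4.$$

*Common bounds for $r>\rho$.* Now $z>0$ and $\theta s\le z\le\theta\tilde s$. In (3.12) choose $u_J=\log(1+z/t_J)$. By the log-sum inequality,
$$\Phi_J(u_J)=(s+z)\log\frac{s+z}{t_J+z}-s\log\frac s{t_J}\le0.$$
Since $s_J'\le s+t_J$, we also have
$$\begin{aligned}\Phi_J(u_J)+u_Js_J'&\le z\log\frac{s+z}{t_J+z}+s\log\frac{s+z}s+t_Ju_J\\&\le z\log(1+s/z)+2z\le3\ell z.\end{aligned}\tag{3.13}$$
This holds for $s=0$ as well, with the terms $s\log(\cdot)$ omitted.

Suppose $s>0$. At most one cell has $t_J<s/2$, because this forces $s_J>s/2$. Use (3.13) for that cell. For the others, use $\Phi_J(u_J)\le0$ and $u_J\le\log(1+2z/s)$. Since $s'\log(1+2z/s)\le2z+z\log(1+2\theta r)$, this gives
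$$T\le\kappa\theta\tilde s\,\big[5\ell+\log(1+2\theta r)\big]-g,\qquad g:=\tfrac12\sum_J\tilde s_J(1-e^{-2\kappa u_J}).\tag{3.14}$$
From (3.10) and (2.1),
$$A\le\kappa\theta\tilde s\log(1+\theta r)-\kappa\theta\sum_J\mathrm{kl}(t_J|s).\tag{3.15}$$

*Case 2: $\rho<r\le8/\theta$.* Here $T\le8\kappa\theta\ell\tilde s-g$ and $\log(1+\theta r)\le3\min\{1,\theta r\}$.

First suppose that the cells with $t_J\ge Ks$ carry at least half of $\tilde s$. As $t_J\ge\tilde s_J$, (3.11) and (3.15) give $A\le0$ and $v\ge\kappa\tilde s/4$. Hence $\eta T\le32\eta\theta\ell v\le\theta v/2$.

Otherwise the cells with $t_J<Ks$ carry at least half of $\tilde s$. For these, $u_J\ge z/(2Ks)\ge\theta r/(4K)$. Using $1-e^{-x}\ge\frac12\min\{1,x\}$, we find
$$g\ge\frac{\tilde s}{16K}\min\{1,\kappa\theta r\}\ge\frac{\kappa\theta\rho\,\tilde s}{16K}=16\kappa\theta\ell\tilde s.$$
So $T\le-g/2$. By (3.15) and (3.9),
$$A\le3(1+\kappa)\theta\tilde s\min\{1,\kappa\theta r\}\le48K(1+\kappa)\theta g\le\eta g/2.$$
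Thus $A+\eta T\le0$.

*Case 3: $r>8/\theta$.* We first prove the second bound in the minimum, which is trivial if $s=0$. Let $\Lambda=\log(\theta r)\ge2$. Then $\log(1+2\theta r)\le2\Lambda$ and $\mathrm{kl}(\tilde s|s/\theta)\ge\tilde s\Lambda/2$. By (3.14), (3.15) and (3.9),
$$A+\eta T\le(2+5\eta\ell)\kappa\theta\tilde s\Lambda\le3\kappa\theta\tilde s\Lambda\le\tfrac\eta4\mathrm{kl}(\tilde s|s/\theta).$$

For the first bound, note that $A$ is unchanged if an affine function is added to $h$. Replace $h$ by $\mathrm{kl}(\cdot|\tilde s)$. Since $\mathrm{kl}(s'|\tilde s)\le\mathrm{kl}(s|\tilde s)$, we get $A\le\kappa\theta Nv$. By (3.12) and (3.13), $T\le3N\kappa\theta\ell\tilde s$, and $\tilde s\le2v$ by (3.11). Hence $A+\eta T\le7\kappa\theta\ell Nv\le Nv$. ∎

**Theorem 3.9.** Let $D_2=\lambda\,\mathrm{KL}$ and let $\theta$ satisfy (3.9). For every fixed partition and every initial plan of finite score, the parallel algorithm with weights $\theta_J=\theta$ satisfies
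$$\Delta(p^k)\le3N^2\Big(1-\frac\theta{\kappa+7}\Big)^{k-1}\Delta(p^0),\qquad k\ge1.$$

*Proof.* Write $\Delta_k=\Delta(p^k)$ and $V_k=V(p^k)$. Let $p=p^k$ and $p'=p^{k+1}$, with cell solutions $\tilde p=\tilde p^k$ and $\hat p=\tilde p^{k+1}$. All these plans have finite score by (L). We use the notation of Lemma 3.8 pointwise on $Y$.

By (3.1) and the log-sum inequality, $\int v\,d\nu\le V_k$. By definition,
$$V_k=F(p)-F(\tilde p)+\kappa\sum_J\int[h(s)-h(t_J)]\,d\nu.\tag{3.16}$$
Together with convexity of $F$, this gives
$$\Delta_{k+1}\le\Delta_k-\theta V_k+\int A\,d\nu.\tag{3.17}$$

Next, apply (3.2) with $q=p_J$ and with $q=\hat p_J$:
$$F(p')-F(p)\le\theta\big(F(\tilde p)-F(p)\big)\le\kappa\theta\sum_J\int(s_J-\tilde s_J)\log t_J\,d\nu,$$
$$F(\tilde p)-F(\hat p)\le\sum_J\int\big[\kappa(\hat s_J-\tilde s_J)\log t_J-\mathrm{kl}(\hat s_J|\tilde s_J)\big]d\nu.$$
Observe that $\theta(s_J-\tilde s_J)+\hat s_J-\tilde s_J=\hat t_J-t_J-z$. Using (3.16) for $k$ and $k+1$, we see that $V_{k+1}-V_k$ is at most
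$$\sum_J\int\Big(\kappa\big[h(s')-h(s)-h(\hat t_J)+h(t_J)+(\hat t_J-t_J-z)\log t_J\big]-\mathrm{kl}(\hat s_J|\tilde s_J)\Big)d\nu.$$
Where $t_J>0$, the integrand equals $T_J-\frac12\mathrm{kl}(\hat s_J|\tilde s_J)$. Almost everywhere on $\{t_J=0\}$, finiteness of $\mathrm{kl}(s|t_J)$ and $\mathrm{kl}(\hat s_J|\tilde s_J)$ forces $s=\tilde s_J=\hat s_J=0$, and the integrand vanishes. With $W_k=\int\mathrm{kl}(\tilde s^k|\tilde s^{k-1})\,d\nu<\infty$, it follows that
$$V_{k+1}+\tfrac12W_{k+1}\le V_k+\int T\,d\nu.\tag{3.18}$$

For $k\ge1$ define $\mathcal L_k=\Delta_k+\eta V_k+\frac\eta2W_k$. By (3.17) and (3.18), for all $k\ge0$,
$$\mathcal L_{k+1}\le\Delta_k+(\eta-\theta)V_k+\int(A+\eta T)\,d\nu.$$
For $k=0$, Lemma 3.8 bounds the integral by $NV_0$. Since $V_0\le N\Delta_0$, we get $\mathcal L_1\le3N^2\Delta_0$.

For $k\ge1$ we have $\tilde s^{k-1}\le s/\theta$. Where $\theta\tilde s>8s$, this implies $\mathrm{kl}(\tilde s|s/\theta)\le\mathrm{kl}(\tilde s^k|\tilde s^{k-1})$. So Lemma 3.8 gives
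$$\mathcal L_{k+1}\le\mathcal L_k-\tfrac\theta2V_k-\tfrac\eta4W_k.$$
By Proposition 3.5(2), $\mathcal L_k\le\frac{\kappa+7}2V_k+\frac\eta2W_k$. Hence $\mathcal L_{k+1}\le(1-\frac\theta{\kappa+7})\mathcal L_k$, and $\Delta_k\le\mathcal L_k$ finishes the proof. ∎

Since the initial plan is arbitrary, the partition may be changed after any block of at least $1+\frac{\kappa+7}\theta\log(6N^2)$ iterations. Each such block at least halves $\Delta$.

### 3.5 Parallelization without a step size

A different cell problem improves the dependence on $\kappa$. We keep $\varphi=\lambda h$ and a fixed partition, and let $\varepsilon>0$ be arbitrary again. The *target splitting* algorithm gives cell $J$ its own share $\omega_J\nu$ of the target measure. Starting from $\omega_J^0=1/N$, set
$$p_J^{k+1}=\operatorname*{argmin}_q\ F_J(q)+\lambda\int\mathrm{kl}(\mathrm P_Yq\,|\,\omega_J^k)\,d\nu,\qquad\omega_J^{k+1}=\frac{s_J^{k+1}}{s^{k+1}},\tag{3.19}$$
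with $\omega_J^{k+1}=1/N$ where $s^{k+1}=0$.

These cell problems are independent and contain no background measure. Their Sinkhorn $Y$-update thus has the closed form of [5], and the Newton iteration of [11] is not needed. The construction applies De Pierro's separable majorization [6] to cells. Chapel et al. [3] applied it to individual entries of an unbalanced plan. The summation in the proof follows [10].

**Theorem 3.10.** The iterates (3.19) are well defined and have non-increasing score. For $k\ge1$,
$$\Delta(p^k)\le\frac{\varepsilon\|p^\dagger\|_1\log N}{(1+\varepsilon/\lambda)^k-1}\le\frac{\lambda\|p^\dagger\|_1\log N}k.$$

*Proof.* Let $S_k(q)$ be the sum of the cell objectives in (3.19). If $q$ has cell marginals $b_J$ with sum $b$, then $\sum_J\omega_J^k=1$ gives
$$S_k(q)=E(q)+\lambda\int\sum_J\mathrm{kl}(b_J|\omega_J^kb)\,d\nu.$$
In particular, $E(p^{k+1})\le S_k(p^{k+1})\le S_k(p^k)=E(p^k)$ for $k\ge1$.

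Let $H_k$ be the last integral for $q=p^\dagger$, so that $H_0\le\|p^\dagger\|_1\log N$. Up to a constant, (3.19) is the problem of Lemma 3.1 with $\sigma=0$ and cost $c-\lambda\log\omega_J^k$. If $H_k<\infty$, the lemma applies, and (3.1) gives
$$S_k(p^\dagger)-S_k(p^{k+1})\ge(\varepsilon+\lambda)\int\sum_J\mathrm{kl}(s_J^\dagger|s_J^{k+1})\,d\nu\ge(\varepsilon+\lambda)H_{k+1}.$$
The last step drops the non-negative term $\mathrm{kl}(s^\dagger|s^{k+1})$. By induction all iterates exist. With $\gamma=1+\varepsilon/\lambda$ we obtain
$$\Delta(p^{j+1})\le\lambda(H_j-\gamma H_{j+1}).$$
Multiply by $\gamma^j$, sum over $0\le j<k$, and use monotonicity of the score. This yields $\Delta(p^k)\frac{\gamma^k-1}{\gamma-1}\le\lambda H_0$, which is the first bound. The second follows from $\gamma^k-1\ge k\varepsilon/\lambda$. ∎

## 4 Worst-case examples

### 4.1 Sharpness of the rates

The lower bounds come from linearization at the minimizer. For the sequential algorithm this produces the matrix with constant off-diagonal entries that Sun and Ye [15] used for cyclic coordinate descent.

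**Proposition 4.1.** Let $D_1=D_2=\lambda\,\mathrm{KL}$ and $N\ge3$. Let $C_k$ be the supremum of $\Delta(p^k)/\Delta(p^0)$ over all problems on finite spaces with given $\lambda,\varepsilon$, all fixed partitions into $N$ cells, and all non-optimal $p^0$.

1. For the sequential algorithm, $C_k\ge1-\dfrac{160\,k}{\kappa\min\{\kappa,N\}}$.
2. For the parallel algorithm with constant weight $\theta$,
$$C_k\ge\max\Big\{1-\frac{2\theta}{\kappa+2},\ \Big|1-\theta\,\frac{N(1+\kappa)}{N+\kappa}\Big|\Big\}^{2k}.$$

*Proof.* Let $X=\{1,\dots,N\}$, with singleton cells and positive masses $m_j$ of sum 1. Let $Y=\{-1,1\}$ carry the uniform probability, and let $c=0$. Then $p^\dagger=1$, and near $p^\dagger$ the score is smooth with positive definite Hessian. By the implicit function theorem, the derivative of a cell update at $p^\dagger$ is the cell update for the Hessian form.

This form does not couple perturbations that are even and odd in $y$. On an odd perturbation $(j,y)\mapsto yu_j$ it equals $\varepsilon\mathcal Q(u)$, where
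$$\mathcal Q(u)=\sum_jm_ju_j^2+\kappa\Big(\sum_jm_ju_j\Big)^2.$$
Taking $p^0=1+\delta yu_j^0$ and $\delta\to0$ shows $C_k\ge\mathcal Q(u^k)/\mathcal Q(u^0)$, where $(u^k)$ are the iterates of the same algorithm for $\mathcal Q$.

*Part 1.* Here $\pi$ denotes the circle constant. Take $m_j=1/N$ and $u_j^0=\sin(2\pi j/N)$, so that $\mathcal Q(u^0)=1/2$. Put $w_{kN+j}=u_j^k$. Cell optimality gives
$$w_n=-\frac\kappa N(w_n+\dots+w_{n-N+1})\qquad(n>N).$$
This also holds for $n=N$, where both sides vanish. Subtracting consecutive equations gives, for $n>N$,
$$w_n-w_{n-1}=-\frac\kappa N(w_n-w_{n-N}).\tag{4.1}$$
Equivalently, $w_n=(1-a)w_{n-1}+aw_{n-N}$ with $a=\kappa/(N+\kappa)$.

The increments $w_n-w_{n-1}$ have modulus at most $2\pi/N$ for $2\le n\le N+1$. Afterwards they obey the same convex recursion, so this bound persists. By (4.1), $|w_n-w_{n-N}|\le2\pi/\kappa$. An update lowers $\mathcal Q$ by $(1/N+\kappa/N^2)(w_n-w_{n-N})^2$. Hence a sweep lowers it by at most
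$$4\pi^2\Big(\frac1{\kappa^2}+\frac1{\kappa N}\Big)\le\frac{80}{\kappa\min\{\kappa,N\}}.$$

*Part 2.* The cell solutions are $\tilde u_j=-\kappa\sum_{i\ne j}m_iu_i/(1+\kappa m_j)$. If $m_1=m_2$, the iteration multiplies $(1,-1,0,\dots,0)$ by $1-\theta/(1+\kappa m_1)$; let $m_1\uparrow1/2$. If all $m_j=1/N$, it multiplies $(1,\dots,1)$ by $1-\theta N(1+\kappa)/(N+\kappa)$. ∎

For $\kappa\ge1$, halving the suboptimality therefore takes $\Theta(\kappa\min\{\kappa,N\})$ sequential sweeps or $\Theta(\kappa N)$ safe parallel iterations in the worst case. The rate of order $\theta/\kappa$ in Theorem 3.9 is also optimal. For $\theta>2/(1+\kappa)$ and large $N$, the constants $C_k$ grow exponentially. So the range of step sizes in Theorem 3.9 is optimal up to a factor $O(\log(2+\kappa))$.

### 4.2 Monotonicity and differentiability

In both examples $Y$ is a single point of mass 1, $\mu$ is the uniform probability on $N$ points, the cells are singletons, and $\varphi_1=0$.

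**Example 4.2 (The score can increase).** Let $\varphi=\lambda h$, $c=0$ and $p^0=0$. Every cell solution equals $N^{\kappa/(1+\kappa)}$. A parallel step with weight $\theta$ gives
$$\Delta(p^1)/\Delta(p^0)=h\big(\theta N^{\kappa/(1+\kappa)}\big).$$
Thus no positive step size is a descent step for all $N$, and some power of $N$ is necessary in the prefactor of Theorem 3.9.

**Example 4.3 (Differentiability is necessary).** Suppose that $\varphi$ has a kink at $r_0>0$, and let $\xi$ be an interior point of $\partial\varphi(r_0)$. Take $N=2$ and $c=-\varepsilon\log r_0-\xi$. The minimizer is $(r_0,r_0)$. For small $\delta>0$, the plan $p=(r_0+\delta,r_0-\delta)$ satisfies $-c-\varepsilon\log p_j\in\partial\varphi(r_0)$ for both $j$. It is therefore a non-optimal fixed point of the sequential and parallel algorithms.

**Conclusion.** Unbalanced domain decomposition converges for general measures. For the KL penalty it does so at rates that are independent of the cost, the marginals and the resolution, and on a fixed partition its step size need not depend on the number of cells. We do not know whether the logarithm in (3.9) is necessary, whether Theorems 3.9 and 3.10 extend to partitions that alternate in every iteration, or whether Theorem 3.6 is sharp for the adaptive rules.
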